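# Convergence of Piggyback Derivatives from a Single Contraction Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract** Griewank and Faure showed that tangents, adjoints and second order adjoints carried along a preconditioned fixed point iteration converge R-linearly, with a factor no larger than the limiting contraction factor $\rho_0$. Their corrected estimates of the reduced function and its directional derivative converge with a factor no larger than $\rho_0^2$. We give a short, self-contained proof under the same assumptions: Lipschitz second derivatives, a regular state Jacobian, uniformly contractive preconditioners with bounded derivatives, and an initial state near the solution.

The derivative recurrences are homogeneous, so their seeds and current values can be made as small as we like. For small data the whole coupled iteration contracts towards its solution at nearly the rate of the state iteration. This one estimate yields the rates and residual bounds of all four sequences.

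**Keywords.** fixed point iteration, derivative convergence, algorithmic differentiation, second order adjoint, R-linear convergence.

## 1 Introduction

Suppose that a state $z\in\mathbb R^l$ and a response $y\in\mathbb R^m$ are determined by parameters $x\in\mathbb R^n$ through

$$F(z,x)=0\in\mathbb R^l,\qquad y=f(z,x).$$

We fix $x$ and a solution $z_*$, and adopt the setting of Griewank and Faure [GF02].

**Assumption JR: Jacobian Regularity**
Near $(z_*,x)$ the functions $F$ and $f$ have Lipschitz continuous second derivatives, and $F_z$ is invertible with $\|F_z^{-1}\|\le\Gamma$.

Write $A\equiv F_z(z_*,x)$. The implicit function theorem provides the *reduced function* $\varphi(x)\equiv f(z_*(x),x)$, with

$$\varphi'=f_x-f_zA^{-1}F_x. \tag{1}$$

In the piggyback method of [GF02], the solver $z_{k+1}=z_k-P_kF(z_k,x)$ is accompanied by three recurrences, for a tangent, an adjoint and a second order adjoint. The main result of that paper is the list of estimates following its Corollary 4. Under the assumptions on $P_k$ recalled in Section 4, and for $z_0$ near $z_*$, it bounds the error of each computed quantity in terms of residuals and gives its root convergence factor. It appears below as Theorem 1.

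### Earlier Proofs

In [GF02] the rate for the tangent is quoted from [GBC+93], which extends work of Gilbert [Gil92], and the first order residual bounds are quoted from [Gri00]. The rate is then transferred to the adjoints by comparing iteration matrices. The corrected derivative is treated through an extended state equation. The adjoint recurrence and the corrected function value go back to Christianson [Chr94, Chr98].

The shortest proofs we know for the tangent derive and solve an inhomogeneous error recursion $\dot e_{k+1}\le\rho\,\dot e_k+c\,e_k$. A recent version is in [MKO26], and forward differentiation of varying iteration maps is treated in [MO24]. To reach Theorem 1 in this way, one first proves convergence of the state. One then treats three inhomogeneous recursions, the last of which needs the outcome of the other two, and also relates each error to the residuals.

Griewank and Kressner [GK05] consider the coupled iteration as a whole and trace the time-lag of the derivatives to Jordan blocks. An eigenvalue argument alone does not give Theorem 1, because the matrices $P_k$ vary and the initial derivatives are arbitrary.

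### The Present Approach

We use the homogeneity of the derivative recurrences. Shrinking the seeds and derivative vectors weakens the coupling between the recurrences, and it also moves arbitrary initial derivatives close to their limits. After that, the ordinary local convergence proof for $z_k$ works for all four sequences together.

Several ingredients are classical. Diagonal scaling is the usual way to suppress the off-diagonal part of a triangular matrix [OR70, §2.2]. Iterating a map jointly with its derivative is the viewpoint of the fiber contraction theorem [HP70]. The second order accuracy of a Lagrangian near a stationary point underlies adjoint error correction [Chr98, PG00]. Our contribution is the reduction of the whole theorem, by scaling the seeds, to one local estimate. No result of these works is used in the proofs.

### Preview of Contents

Section 2 collects the sensitivity equations into one system, and Section 3 records two Taylor expansions. Section 4 proves the contraction estimate for small seeds. Section 5 removes the smallness and concludes the proof of the theorem. Section 6 is a supplement on vectors that are not generated by the iteration, and Section 7 is a summary.

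## 2 The Sensitivity Equations as One System

Barred vectors are rows. Given norms on columns, we use the dual norms on rows and the induced norms on matrices. The fixed argument $x$ is mostly suppressed.

The *seeds* are a direction $\dot x\in\mathbb R^n$ and a weight vector $\bar y\in\mathbb R^m$. For a function $g(z,x)$ we write $\dot g\equiv g_z\dot z+g_x\dot x$. This defines $\dot F$, $\dot f$, $\dot F_z$, $\dot f_z$, $\dot F_x$ and $\dot f_x$. The unknowns and their residuals are

$$u\equiv(z,\dot z,\bar w,\dot{\bar w}),\qquad G(u)\equiv(F,\dot F,\bar F,\dot{\bar F}),$$

where

$$\dot F=F_z\dot z+F_x\dot x,\qquad \bar F\equiv\bar wF_z+\bar yf_z,\qquad \dot{\bar F}\equiv\dot{\bar w}F_z+\bar w\dot F_z+\bar y\dot f_z. \tag{2}$$

We keep $z$ in a small closed ball about $z_*$ on which **JR** applies. Then $G$ is Lipschitz on bounded sets. It vanishes at $u_*\equiv(z_*,\dot z_*,\bar w_*,\dot{\bar w}_*)$, where successively

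$$\dot z_*=-F_z^{-1}F_x\dot x,\qquad \bar w_*=-\bar yf_zF_z^{-1},\qquad \dot{\bar w}_*=-(\bar w_*\dot F_z+\bar y\dot f_z)F_z^{-1}, \tag{3}$$

with all functions evaluated at $(z_*,\dot z_*)$.

From any $u$ one computes the outputs

$$y\equiv f,\qquad \dot y\equiv\dot f,\qquad \bar x\equiv\bar wF_x+\bar yf_x,\qquad \dot{\bar x}\equiv\dot{\bar w}F_x+\bar w\dot F_x+\bar y\dot f_x. \tag{4}$$

By (1) and (3), the first three have at $u_*$ the values $y_*=\varphi$, $\dot y_*=\varphi'\dot x$ and $\bar x_*=\bar y\varphi'$. Differentiating the identity $\bar F=0$ along the solution in the direction $\dot x$ shows that $\dot{\bar w}_*$ is the directional derivative of $\bar w_*$. Differentiating $\bar x_*=\bar y\varphi'$ then gives $\dot{\bar x}_*=\bar y\varphi''\dot x$.

## 3 Corrected Estimates of the Reduced Function and its Derivative

The corrected estimates of $\bar y\varphi$ and $\bar y\varphi'\dot x$ are

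$$\sigma(u)\equiv\bar yf+\bar wF,\qquad \dot\sigma(u)\equiv\bar y\dot f+\bar w\dot F+\dot{\bar w}F.$$

**Proposition 1 (Stationarity of the Corrected Estimates)**
*Under Assumption **JR**, for fixed seeds and $u$ in a bounded set,*

$$\sigma(u)-\bar yy_*=\bar F(u)\,(z-z_*)+\mathcal O(\|z-z_*\|^2),\qquad \dot\sigma(u)-\bar y\dot y_*=\mathcal O(\|u-u_*\|^2).$$

**Proof** As a function of $z$ alone, $\sigma$ has the Lipschitz gradient $\bar F$ and takes the value $\bar yy_*$ at $z_*$. Taylor expansion about $z$ gives the first claim.

By (2) and the symmetry of second derivatives,

$$d\dot\sigma=\dot{\bar F}\,dz+\bar F\,d\dot z+d\bar w\,\dot F+d\dot{\bar w}\,F.$$

Thus the gradient of $\dot\sigma$ is $G$ in reverse order. It is Lipschitz and vanishes at $u_*$, where $\dot\sigma=\bar y\dot y_*$. This gives the second claim. ∎

## 4 Contraction for Small Seeds

The piggyback iteration is

$$\begin{aligned}
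z_{k+1}&=z_k-P_kF_k, &\qquad \dot z_{k+1}&=\dot z_k-P_k\dot F_k-\dot P_kF_k,\\
\bar w_{k+1}&=\bar w_k-\bar F_kP_k, & \dot{\bar w}_{k+1}&=\dot{\bar w}_k-\dot{\bar F}_kP_k.
\end{aligned} \tag{5}$$

A subscript $k$ on a residual or output means evaluation at $u_k$. In the tangent recurrence,

$$\dot P_k\equiv P_k'(\dot z_k,\dot x)$$

for a linear map $P_k':\mathbb R^{l+n}\to\mathbb R^{l\times l}$. Taking for $P_k'$ the derivative of the preconditioner at $(z_k,x)$ gives the fully differentiated recurrence [GF02, (33)]. Taking $P_k'=0$ gives the simplified recurrence of [GF02, Tables 2–4]. In either case $P_k$ and $P_k'$ do not depend on the seeds or the derivative vectors.

**Assumption CP: Contractive Preconditioning**
The norm on $\mathbb R^l$ is chosen such that $q_k\equiv\|I-P_kA\|\le\rho<1$ for all $k$.

**Assumption UL: Uniformly Bounded Preconditioner Derivatives**
The maps $P_k'$ are bounded uniformly in $k$.

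Assumption **UL** is void for the simplified recurrence. Assumption **CP** implies $\|P_k\|\le\|P_kA\|\,\|A^{-1}\|\le2\Gamma$.

Let $A$ and $P_k$ act on quadruples by

$$\mathbf Au\equiv(Az,\,A\dot z,\,\bar wA,\,\dot{\bar w}A),\qquad \mathbf P_ku\equiv(P_kz,\,P_k\dot z,\,\bar wP_k,\,\dot{\bar w}P_k),$$

and introduce the norm

$$\|u\|_A\equiv\max\big\{\|z\|,\ \|\dot z\|,\ \|\bar wA\|,\ \|\dot{\bar w}A\|\big\}.$$

Since $(\bar w-\bar wAP_k)A=(\bar wA)(I-P_kA)$, the rows contract just as the columns do:

$$\|(I-\mathbf P_k\mathbf A)u\|_A\le q_k\|u\|_A. \tag{6}$$

**Proposition 2 (One Step with Small Seeds)**
*Under Assumptions **JR**, **CP** and **UL** there are constants $C,\varepsilon_0>0$, independent of $k$ and the seeds, with $\rho+C\varepsilon_0<1$ and the following property. If*

$$\max\big\{\|\dot x\|,\ \|\bar y\|,\ \|u_k-u_*\|_A\big\}\le\varepsilon\le\varepsilon_0,$$

*then*

$$\|u_{k+1}-u_*\|_A\le(q_k+C\varepsilon)\,\|u_k-u_*\|_A.$$

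**Proof** Put $N\equiv G-\mathbf A$. As $G(u_*)=0$, the iteration (5) reads

$$u_{k+1}-u_*=(I-\mathbf P_k\mathbf A)(u_k-u_*)-\mathbf P_k\big[N(u_k)-N(u_*)\big]-(0,\dot P_kF_k,0,0). \tag{7}$$

By (6) it suffices to show that the last two terms are $\mathcal O(\varepsilon\|u_k-u_*\|_A)$.

Consider the ball $\|u-u_*\|_A\le\varepsilon$, with $\varepsilon\le1$ small enough for **JR** to apply. By (3), the vectors $\dot z_*,\bar w_*,\dot{\bar w}_*$ are $\mathcal O(\varepsilon)$. On the ball, therefore, the functions $\dot z$, $\bar w$, $\dot{\bar w}$, $F_z-A$ and $\dot F_z$ have size $\mathcal O(\varepsilon)$ and Lipschitz constant $\mathcal O(1)$. The components of $N$ are

$$F-Az,\qquad (F_z-A)\dot z+F_x\dot x,\qquad \bar w(F_z-A)+\bar yf_z,\qquad \dot{\bar w}(F_z-A)+\bar w\dot F_z+\bar y\dot f_z.$$

The first has derivative $F_z-A=\mathcal O(\varepsilon)$. Each term of the others is either a product of two of the small functions just listed, or a seed times a function with Lipschitz constant $\mathcal O(1)$. Hence $N$ has Lipschitz constant $\mathcal O(\varepsilon)$ on the ball. Since $\mathbf P_k$ is uniformly bounded, this settles the middle term of (7).

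For the last term, $\dot P_k=\mathcal O(\varepsilon)$ by **UL**, and $F_k=\mathcal O(\|z_k-z_*\|)$. This determines $C$, and we choose $\varepsilon_0$ small enough that $\rho+C\varepsilon_0<1$. ∎

## 5 Derivative Convergence for Arbitrary Seeds

The root convergence factor $R\{v_k\}\equiv\limsup_k\|v_k\|^{1/k}$ does not depend on the norm. We write $v_k=\tilde{\mathcal O}(\theta^k)$ for $R\{v_k\}\le\theta$, and set

$$\rho_*\equiv R\{z_k-z_*\},\qquad \rho_0\equiv\limsup_k q_k.$$

In [GF02], $\rho_0$ is defined with $F_z(z_k,x)$ in place of $A$. The two values agree when $z_k\to z_*$, because the $P_k$ are bounded. In this section $\mathcal O$ refers to $k\to\infty$ along a given run of (5).

**Proposition 3 (Convergence of the Coupled Iteration)**
*Under Assumptions **JR**, **CP** and **UL**, for $z_0$ sufficiently close to $z_*$ and arbitrary $\dot x,\bar y,\dot z_0,\bar w_0,\dot{\bar w}_0$,*

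$$R\{u_k-u_*\}\le\rho_0\qquad\text{and}\qquad u_k-u_*=\mathcal O(\|G(u_k)\|).$$

**Proof** For $t>0$ let

$$S_tu\equiv(z,\ t\dot z,\ t\bar w,\ t^2\dot{\bar w}).$$

Replacing $(u,\dot x,\bar y)$ by $(S_tu,t\dot x,t\bar y)$ multiplies the four residuals by $1,t,t,t^2$, and multiplies $\dot P_k$ by $t$. So $S_tu_k$ is a run of (5) for the seeds $t\dot x,t\bar y$, and the corresponding solution is $S_tu_*$.

Suppose that $\|z_K-z_*\|\le\varepsilon$ for some $K$ and some $\varepsilon\in(0,\varepsilon_0]$. For small enough $t$, the scaled run satisfies the hypothesis of Proposition 2 at step $K$. It continues to do so, since $q_k+C\varepsilon<1$. Hence

$$\|S_t(u_{k+1}-u_*)\|_A\le(q_k+C\varepsilon)\,\|S_t(u_k-u_*)\|_A\qquad\text{for all }k\ge K. \tag{8}$$

The case $K=0$ shows that $z_k\to z_*$ whenever $z_0$ is close to $z_*$. For this conclusion we may take $P_k'=0$, so the required closeness does not depend on the bound in **UL**.

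Consequently every $\varepsilon\in(0,\varepsilon_0]$ admits $K$ and $t$ for which (8) holds. As $\|S_t\cdot\|_A$ is a norm, we get $R\{u_k-u_*\}\le\rho_0+C\varepsilon$. Letting $\varepsilon\to0$ proves the first claim.

For the second, fix one such $\varepsilon$, $K$ and $t$. By (8), the triangle inequality and (5),

$$(1-\rho-C\varepsilon)\,\|S_t(u_k-u_*)\|_A\le\|S_t(u_{k+1}-u_k)\|_A=\mathcal O(\|G(u_k)\|),$$

because $P_k$ and $\dot P_k$ are bounded. ∎

To state the full list of estimates, we abbreviate

$$r\equiv\|F\|,\qquad \dot r\equiv\|F\|+\|\dot F\|,\qquad \bar r\equiv\|F\|+\|\bar F\|,\qquad \dot{\bar r}\equiv\|F\|+\|\dot F\|+\|\bar F\|+\|\dot{\bar F}\|.$$

**Theorem 1 (Convergence Estimates of Griewank and Faure)**
*Under the hypotheses of Proposition 3 we have $\rho_*\le\rho_0<1$ and*

$$\begin{aligned}
z_k-z_*,\quad y_k-y_*&=\mathcal O(r_k)&&=\tilde{\mathcal O}(\rho_*^k),\\
\dot z_k-\dot z_*,\quad \dot y_k-\dot y_*&=\mathcal O(\dot r_k)&&=\tilde{\mathcal O}(\rho_0^k),\\
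\bar w_k-\bar w_*,\quad \bar x_k-\bar x_*&=\mathcal O(\bar r_k)&&=\tilde{\mathcal O}(\rho_0^k),\\
\dot{\bar w}_k-\dot{\bar w}_*,\quad \dot{\bar x}_k-\dot{\bar x}_*&=\mathcal O(\dot{\bar r}_k)&&=\tilde{\mathcal O}(\rho_0^k),\\
\sigma_k-\bar yy_*&=\mathcal O(r_k\bar r_k)&&=\tilde{\mathcal O}(\rho_*^k\rho_0^k),\\
\dot\sigma_k-\bar y\dot y_*&=\mathcal O(\dot{\bar r}_k^{\,2})&&=\tilde{\mathcal O}(\rho_0^{2k}).
\end{aligned}$$

**Proof** Along with $u_k$, the sequences

$$(z_k,0,0,0),\qquad (z_k,\dot z_k,0,0),\qquad (z_k,0,\bar w_k,0)$$

are runs of (5), for the seeds $(0,0)$, $(\dot x,0)$ and $(0,\bar y)$ respectively. Proposition 3 bounds their errors by $\mathcal O(r_k)$, $\mathcal O(\dot r_k)$ and $\mathcal O(\bar r_k)$, and the error of $u_k$ by $\mathcal O(\dot{\bar r}_k)$. The outputs (4) are locally Lipschitz functions of $z$, $(z,\dot z)$, $(z,\bar w)$ and $u$ respectively. This gives the residual bounds in the first four lines, and Proposition 1 then gives those in the last two.

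The rates follow from $r_k=\mathcal O(\|z_k-z_*\|)$, $\dot{\bar r}_k=\mathcal O(\|u_k-u_*\|)$ and $\rho_*\le R\{u_k-u_*\}\le\rho_0$. ∎

The root factor of a sum of nonnegative sequences is the largest of their root factors. So $R\{\dot r_k\}$, $R\{\bar r_k\}$ and $R\{\dot{\bar r}_k\}$ are exactly the numbers $\dot\rho$, $\bar\rho$ and $\dot{\bar\rho}$ of [GF02]. Theorem 1 therefore includes Proposition 2 and Corollaries 3 and 4 of that paper. The superlinear case $\rho_0=0$ is covered, and the $P_k$ need not converge.

If the component $\dot{\bar w}$ is deleted throughout, no second derivative of $F$ or $f$ occurs in the proofs of the first, second, third and fifth lines. These lines therefore hold when only the first derivatives are Lipschitz continuous.

## 6 Residual Bounds for Arbitrary Vectors

Proposition 1 and Corollaries 1 and 2 of [GF02] state residual bounds for derivative vectors of any size and origin. We did not need them above, but they follow quickly from our Proposition 1. One of them requires an additional term.

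**Proposition 4 (Uniform Residual Bounds)**
*Under Assumption **JR**, for fixed seeds and $z$ near $z_*$, the following hold uniformly in $\dot z,\bar w,\dot{\bar w}\in\mathbb R^l$:*

$$\dot z-\dot z_*=\mathcal O(\dot r),\qquad \bar w-\bar w_*=\mathcal O(\bar r),\qquad \dot{\bar w}-\dot{\bar w}_*=\mathcal O\big(\dot{\bar r}+\|\dot F\|\,\|\bar F\|\big),$$

$$|\sigma-\bar yy_*|\le\Gamma\|F\|\,\|\bar F\|+\mathcal O(r^2),\qquad \dot\sigma-\bar y\dot y_*=\mathcal O(\dot{\bar r}^{\,2}).$$

**Proof** Let $u^\circ$ have first component $z$ and solve $\dot F=0$, $\bar F=0$, $\dot{\bar F}=0$. It is given by (3) with $z$ in place of $z_*$, so it is Lipschitz in $z$. Since $F(z)=A(z-z_*)+\mathcal O(\|z-z_*\|^2)$, we have $u^\circ-u_*=\mathcal O(r)$. By Proposition 1, the errors of $\sigma(u^\circ)$ and $\dot\sigma(u^\circ)$ are $\mathcal O(r^2)$.

Write $u-u^\circ=(0,a,b,c)$. Subtracting the residuals (2) at $u^\circ$ from those at $u$ gives

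$$a=F_z^{-1}\dot F,\qquad b=\bar FF_z^{-1},\qquad cF_z=\dot{\bar F}+\mathcal O\big(\|a\|+\|b\|+\|a\|\,\|b\|\big).$$

This proves the first three bounds. Using $\bar yf_za=-\bar w^\circ\dot F$, we also find

$$\sigma(u)-\sigma(u^\circ)=bF,\qquad \dot\sigma(u)-\dot\sigma(u^\circ)=b\dot F+cF.$$

The last two bounds follow, since $F$ is bounded near $z_*$. ∎

The product $\|\dot F\|\,\|\bar F\|$ is absent from [GF02, Proposition 1]. It can be absorbed into $\dot{\bar r}$ when $\dot z$ or $\bar w$ stays bounded, as happens along the iteration, but not in general. For example, take

$$F=z+z^2/2,\qquad f=0,\qquad z_*=0,\qquad u=(0,s,s,-s^2).$$

Then $G(u)=(0,s,s,0)$, whereas $|\dot{\bar w}-\dot{\bar w}_*|=s^2$ for arbitrarily large $s$. This does not affect Theorem 1.

## 7 Summary and Conclusion

Under Assumptions **JR**, **CP** and **UL**, and for an initial state near the solution, the piggyback iteration contracts towards $u_*$ in a suitably scaled norm. The single inequality (8) gives the convergence of the state, the rates of all three derivative sequences, and the residual bounds. The faster convergence of the corrected estimates then follows from Taylor's formula.

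The proof solves no inhomogeneous error recursion and needs no preliminary bound on the derivative iterates. It also uses no eigenvalues, since the one norm $\|\cdot\|_A$ serves for tangents and adjoints and for every $P_k$.
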